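# Perfectly Trained Graph Diffusion Models Need Polynomially Many Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many denoising steps a discrete diffusion model needs to reproduce the large-scale structure of graphs on $n$ nodes. We show that the number is polynomial in $n$, even when the denoiser is exact and the noise schedule is tailored to the data. We exhibit a mixture of two block models whose samples almost always have two strong communities, but for which every schedule with $n^{1/2-\varepsilon}$ steps returns an Erdős–Rényi graph, up to $o(n^2)$ edits. Conversely, $O(n\log^2 n)$ steps suffice for all finite mixtures of block models. For a broad class of targets that do not depend on $n$, the same collapse occurs under every schedule with $c\log n$ steps, and under the linear schedule with almost $n^{3/4}$ steps. For masked noise, we determine the number of steps to be $n^{1+o(1)}$.

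## 1 Introduction

Discrete diffusion [3] is a standard method for generating graphs [14, 22]. The model starts from an Erdős–Rényi graph and takes $T$ steps. In each step a neural network reads the current graph, and all node pairs are then resampled independently. The cost of a sample is proportional to $T$.

Existing guarantees for this sampler require $T$ to grow polynomially with the number of nodes. However, they concern total variation or relative entropy, whereas graph generators are judged by coarse statistics such as triangle density and community structure. In several other diffusion settings, a bounded number of well-placed steps gives coarse accuracy in any dimension [2, 10, 11]. For graphs, Jamadandi, Keriven and Roumy [17] point to an obstacle: on large graphs, the denoisers they study turn Erdős–Rényi noise into something close to Erdős–Rényi noise.

This leaves open whether a better network or a better schedule removes the obstacle: *given a perfect denoiser and the best schedule, how many steps does it take to get the large-scale structure of a graph right?*

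We prove that the answer is polynomial in $n$. With fewer steps the sampler can fail completely. Its output is then essentially the noise distribution it started from, although almost all of the data has strong community structure.

**Scope of the result.** The lower bound holds under favourable assumptions of three kinds.

1. *Denoiser.* It is the Bayes-optimal one, so the failure is not caused by limited expressiveness, data or training.
2. *Schedule.* The noise levels are arbitrary, and may depend on both $n$ and the target.
3. *Accuracy.* It is enough to ask for the expected triangle density to within $0.01$.

**Contributions.**

- We prove that $n^{1/2-o(1)}$ steps are necessary for mixtures of two block models (Theorem 5.1). With an $O(n\log^2n)$ upper bound, this shows that the number of steps is $n^{\Theta(1)}$ (Corollary 5.3).
- For fixed targets that mix an Erdős–Rényi model with block models of the same density and non-constant degree, we prove that one step can amplify the departure from noise by only a constant factor (Theorem 5.4). For these targets the linear and cosine schedules need polynomially many steps.
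- For masked noise we prove an $\Omega(n)$ lower bound, which is tight up to logarithmic factors (Theorem 5.6).

## 2 Related work

**Graph diffusion on large graphs.** The closest work is [17]. Its Theorem 4.2 analyses one application of a neural denoiser to an Erdős–Rényi input, and motivates a prior with latent node variables. We analyse the whole sampling chain, with no restriction on the architecture, and bound its length from below. Rozada et al. [21] approach scalability by designing a diffusion on graphons.

**Discretization error.** Error bounds for discrete diffusion appear in [6, 9, 15]. For masked noise they are governed by information-theoretic measures of dependence [7, 18]. Proposition 5.2 adapts that kind of argument, and we claim no new technique for it. The lower bounds we know of [1, 7, 9, 11, 15] concern total variation, relative entropy or the probability of making any error. By themselves they allow the output to be correct up to a vanishing fraction of coordinates, which ours do not. Parity constraints, which we use for masked noise, are a familiar source of hard instances [1].

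**Coarse accuracy and critical windows.** El Alaoui, Montanari and Sellke [10] obtain normalized Wasserstein accuracy for a spin glass with a dimension-free number of steps. Feng et al. [11] prove a similar statement for perplexity. Aranguri et al. [2] show, for Gaussian mixtures and the Curie–Weiss model, that a uniform schedule misses the window in which the mode is chosen, while a tailored schedule needs only boundedly many steps. Theorem 5.4(2) is a missed-window effect of this kind. Our other lower bounds survive any tailoring. The obstruction of Ghio et al. [13] is the computational difficulty of denoising, which plays no role here.

Our construction uses two known phenomena: steps based on posterior means lose variance [4], and balanced communities are hidden from second-moment calculations at low signal [20].

## 3 Preliminaries

### 3.1 Random graphs and collapse

**Encoding.** Fix $p\in(0,1)$ and let $N=\binom n2$. We encode a graph $G$ by the vector $y$ with entries $y_e=(G_e-p)/\sqrt{p(1-p)}$, one for each pair $e$. We write $P_0=\nu^{\otimes N}$ for the Erdős–Rényi law with density $p$. Under $\nu$ an entry has mean $0$ and variance $1$. For $p=\frac12$ it is a uniform sign.

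**Targets.** A *block model* gives the nodes random labels from $[q]$. It then draws edges independently, with probabilities determined by the labels of their endpoints. A *target* is a finite mixture of block models. We write $M_e$ for the mean of $y_e$ given the component and the labels. Except when discussing masked noise, we assume that all edge probabilities lie in $[\gamma,1-\gamma]$ for a fixed $\gamma>0$.

**Collapse.** A sequence of samplers *collapses* if its outputs can be coupled with samples from $P_0$ so that the expected number of differing pairs is $o(n^2)$.

Norms are Euclidean unless marked otherwise. The constants $C,c>0$ may change from line to line and never depend on $n$ or the schedule. We take $n$ sufficiently large throughout.

### 3.2 Graph diffusion models

**Erdős–Rényi noise.** Let $K_\rho$ be the kernel that keeps an entry with probability $\rho$ and otherwise redraws it from $\nu$. The data at *level* $s\in[0,1]$ is obtained by applying $K_s$ to every pair. For $s<s'$, level $s$ is obtained from level $s'$ by $K_{s/s'}$.

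**The exact sampler.** A *schedule* is a sequence $0=s_0<s_1<\dots<s_T=1$. The *exact sampler* draws $y^0\sim P_0$. Given $y^k$, it draws the entries of $y^{k+1}$ independently. Each follows its true conditional law at level $s_{k+1}$, given that the entire graph at level $s_k$ is $y^k$. The output is $y^T$.

This is the sampler of DiGress [22] when the network returns the true posterior edge probabilities, which minimize its training loss.

**Masked noise.** Here each pair has an independent uniform time in $[0,1]$, and is visible at level $s$ if its time is at most $s$. In each step, the exact sampler draws the newly visible entries independently from their posterior marginals given the previously visible ones. The noise is Erdős–Rényi unless stated otherwise.

## 4 Samplers via scores

Given $M$, the data at level $s$ has density
$$L_s(M;y)=\prod_e(1+sM_ey_e)$$
with respect to $P_0$. Each factor lies between two positive constants. Let $Z_s(y)=\mathbb E_M L_s(M;y)$, and let $\langle\cdot\rangle$ denote the posterior average over $M$ given $y$.

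**Definition 4.1 (Score).** The *score* of a target at level $s$ is the vector with entries
$$g_e(y)=\Big\langle \frac{M_e}{1+sM_ey_e}\Big\rangle .$$

The score of a mixture is the average of the scores of its components, weighted by their posterior probabilities.

Consider a step from $s$ to $s'$. Put $\Delta=s'^2-s^2$ and $\xi_e=s'y'_e-sy_e$. Since $K_\rho$ is reversible for $\nu$, Bayes' rule shows that the exact sampler draws $y'_e$ with probability
$$K_{s/s'}(y'_e\mid y_e)\Big\langle\frac{1+s'M_ey'_e}{1+sM_ey_e}\Big\rangle=K_{s/s'}(y'_e\mid y_e)\,(1+g_e\xi_e).\tag{1}$$
In particular $1+g_e\xi_e\ge c$. Under $K_{s/s'}$ we have $\mathbb E\xi_e=0$ and $\mathbb E\xi_e^2\le Cs'^2(1-s/s')\le C\Delta$. For $p=\frac12$, we have $\mathbb E\xi_e^2=\Delta$ exactly.

A *score chain* starts from $P_0$ and moves by (1), using the score of a target that may depend on the step and the current state. The *null chain* uses $g=0$, and each of its states has law $P_0$.

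**Lemma 4.2 (Comparison).** *Let $P$ and $\tilde P$ be the laws of $(y^0,\dots,y^k)$ under score chains with scores $g$ and $\tilde g$.*

1. $\mathrm{KL}(P\,\|\,\tilde P)\le C\sum_{j<k}\Delta_j\,\mathbb E_P\|g(y^j)-\tilde g(y^j)\|^2$.
2. *If $\tilde g=0$ and always $\|g\|^2\le b$, then $P(E)^2\le e^{Cbs_k^2}\tilde P(E)$ for every event $E$.*

*Proof.* For one pair and one step, relative entropy is at most the $\chi^2$-divergence
$$\mathbb E_K\big[(g_e-\tilde g_e)^2\xi_e^2/(1+\tilde g_e\xi_e)\big]\le C\Delta(g_e-\tilde g_e)^2.$$
The chain rule gives the first claim. For the second, $\mathbb E_K(1+g_e\xi_e)^2\le e^{C\Delta g_e^2}$. So $dP/d\tilde P$ has second moment at most $e^{Cbs_k^2}$, and Cauchy–Schwarz applies. ∎

## 5 Collapse theorems

Let $\sigma\in\{\pm1\}^n$ be uniform. Independently, let $\tau$ be uniform among the sign vectors with $\lfloor n/2\rfloor$ positive entries.

**Theorem 5.1.** *Let $p=\frac12$ and fix $\varepsilon\in(0,\frac1{14})$. Put $a=n^{-\varepsilon}$ and $a'=(1+n^{-1/2})a$. Define two block models by*
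$$A:\ M_{ij}=a(\sigma_i+\sigma_j),\qquad\quad B:\ M_{ij}=a'(\sigma_i+\sigma_j)+\tfrac12\tau_i\tau_j .$$
*Let $Q=wA+(1-w)B$, where $1/n\le w\le1$. For every sequence of schedules with $T\le n^{1/2-7\varepsilon}$, the exact sampler for $Q$ collapses.*

Model $B$ has two communities, with edge probability $\frac34+o(1)$ inside them and $\frac14+o(1)$ between them. For $w=1/n$, almost every data graph has this structure and almost no generated graph does.

Polynomially many steps are also sufficient.

**Proposition 5.2.** *For either type of noise and every $T\ge 1+\log n$, there is a $T$-step schedule with the following property. For every target $Q$ with a bounded number of components and blocks, the output law $\hat Q$ satisfies*
$$\mathrm{KL}(Q\,\|\,\hat Q)\le C\big(n^{-2}+n\log^2n/T\big).$$

**Corollary 5.3.** *Let $p=\frac12$, and consider mixtures of two block models with at most four blocks and edge probabilities in $[\frac15,\frac45]$. Let $T^*(n)$ be the least number such that each of these targets has a schedule of at most $T^*(n)$ steps that reproduces its expected triangle density to within $0.01$. Then*
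$$n^{1/2-o(1)}\le T^*(n)\le Cn\log^2n .$$
*The same bounds hold for total variation error $0.01$.*

*Proof.* The upper bound follows from Proposition 5.2 and Pinsker's inequality. For the lower bound, take $w=1/n$ and $\varepsilon$ arbitrarily small in Theorem 5.1. The expected triangle density tends to $\frac9{64}$ for the target and to $\frac18$ for a collapsing sampler. These differ by more than $0.01$. ∎

The target in Theorem 5.1 varies with $n$. Collapse also occurs for many fixed targets. Call a block model *irregular of density $p$* if its labels are i.i.d., its mean edge probability is $p$, and the expected degree of a node is not almost surely constant as a function of its label.

**Theorem 5.4.** *Fix $p,w\in(0,1)$. Let $Q=wP_0+(1-w)Q^+$, where $Q^+$ is a fixed finite mixture of irregular block models of density $p$. Let $\hat Q$ be the output law of the exact sampler.*

1. *For every schedule, $\mathrm{KL}(\hat Q\,\|\,P_0)\le C^Tn^{3/2}$. In particular, the sampler collapses if $T\le c\log n$.*
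2. *If $s_1\ge Cn^{-3/4}(\log n)^{1/4}$, then $\mathrm{TV}(\hat Q,P_0)\to0$, whatever the remaining levels are.*

The second part covers the linear schedule $s_k=k/T$ for $T\le n^{3/4-\varepsilon}$. It covers the cosine schedule $s_k=\sin^2(\pi k/2T)$ for $T\le n^{3/8-\varepsilon}$.

### 5.1 Overview of the argument for the polynomial bound

The natural measure of signal is $\eta=ns^2$. The communities cannot be seen while $\eta$ is small, and the amplitudes $a$ and $a'$ are too close to be told apart from real data at those levels.

The sampler's states are not real data. Drawing the pairs at a node independently makes its degree slightly less variable than it should be. Over $T$ steps the relative loss is at least of order $1/T$, however the steps are placed. The exact denoiser averages over $n$ nodes, so it detects relative losses down to about $n^{-1/2}$. It reads the loss as overwhelming evidence for the smaller amplitude, and discards $B$ before the communities can appear.

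Appendix B proves this for the sampler of $A$ alone, and then transfers it to $Q$ by Lemma 4.2.

### 5.2 Overview of the argument for fixed targets

The main step shows that the exact denoiser is nearly constant on Erdős–Rényi graphs, in a form that can be iterated.

**Theorem 5.5 (Bounded gain).** *For a target as in Theorem 5.4, every $s\in(0,1]$ and every law $P$ on graphs, the score at level $s$ satisfies*
$$\mathbb E_P\|g\|^2\le C\big(s^{-2}\,\mathrm{KL}(P\,\|\,P_0)+n^{3/2}\big).$$

By Lemma 4.2, the quantity $s^{-2}\mathrm{KL}+n^{3/2}$ then grows by at most a constant factor per step. To avoid collapse it must reach order $n^2$. The proofs are in Appendix C.

### 5.3 Masked noise

Under masked noise a single inconsistency can rule out a component. This gives a matching exponent.

**Theorem 5.6.** *Let $p=\frac12$. Let $Q$ be $P_0$ with probability $w>0$, and otherwise the union of two cliques on a uniformly random bipartition of the nodes. Under masked noise, the exact sampler collapses for every sequence of schedules with $T=o(n)$.*

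## 6 Discussion and limitations

Neither a stronger network nor a better schedule can make the standard sampler reproduce the coarse structure of all mixtures of block models in $n^{o(1)}$ steps. Independent resampling leaves a small bias. A Bayes-optimal denoiser treats that bias as evidence, and so turns it into a large error.

For Erdős–Rényi noise we have not determined the exponent, which lies between $\frac12$ and $1$. For fixed targets under that noise, our bound over all schedules is only logarithmic. The results are asymptotic and we report no experiments.

The lower bounds concern the sampler of Section 3.2. They do not exclude faster generation by correctors, distillation, latent variables or other uses of the denoiser.

## A Concentration inequalities

We use the following standard facts. See [5] where no other source is given.

**Change of measure.** $\mathbb E_Pf\le \mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$. In particular,
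$$P(E)\le\frac{\mathrm{KL}(P\|P')+\log2}{\log(1/P'(E))}.$$

**Pinsker and Marton [19].** $\mathrm{TV}^2\le\mathrm{KL}/2$. If $P'$ is a product law on $N$ coordinates, then $P$ and $P'$ have a coupling with expected Hamming distance at most $\sqrt{N\,\mathrm{KL}(P\|P')/2}$.

**Bounded differences.** Let $f$ be a function of independent variables that changes by at most $c_i$ when the $i$th variable changes. Then $\mathbb Ee^{x(f-\mathbb Ef)}\le e^{x^2\sum c_i^2/8}$. For sums, this also holds under sampling without replacement [16].

**Freedman [12].** Let $X$ be a martingale started at $0$, with increments bounded by $R$ and predictable variation at most $v$. Then
$$\mathbb P(\max_k|X_k|\ge x)\le2\exp\Big(-\frac{x^2}{2v+2Rx/3}\Big).$$

**Rosenthal.** For independent centred $X_i$,
$$\mathbb E\Big|\sum X_i\Big|^5\le C\Big(\sum\mathbb EX_i^2\Big)^{5/2}+C\sum\mathbb E|X_i|^5.$$

## B Proof for the polynomial lower bound

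We prove Theorem 5.1. Here $y_e=\pm1$, and we set $y_{ii}=0$. Put
$$\ell=\log n,\qquad r=\sqrt{\ell/n},\qquad \kappa=n^{-1/2},\qquad \vartheta=n^{-\varepsilon/2}.$$
A level is *early* if $ns^2<n^{-\varepsilon}$, *middle* if $n^{-\varepsilon}\le ns^2\le\ell$, and *late* otherwise. The levels that are not late are those with $s\le r$. The *reference chain* is the exact sampler for $A$. Its score satisfies $|g^A_e|\le3a$.

For a state $y$ at level $s$, define
$$d_i=\sum_jy_{ij},\qquad\theta_i=asd_i,\qquad t=a^2ns^2,\qquad U=\sum_i\tanh\theta_i .$$
Let $f(x)=x\tanh x$.

### B.1 The posterior of the degree model

Consider the model $M_{ij}=\alpha(\sigma_i+\sigma_j)$ with $\alpha\in[a,a']$. Let $Z^\alpha$ be its density at level $s$, and $\mu^\alpha$ the posterior mean of $\sigma$. Write $S=\sum_i\sigma_i$. Checking the three values of $\sigma_i+\sigma_j$ and summing over pairs gives the exact formula
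$$\log L_s=\beta_\alpha\,d\cdot\sigma-\tfrac12J_\alpha(n^2-2n+S^2),\tag{2}$$
where $\beta_\alpha=\frac12\operatorname{artanh}(2s\alpha)$ and $J_\alpha=-\frac14\log(1-4s^2\alpha^2)$.

**Lemma B.1.** *Let $\lambda(\sigma)\propto\exp(u\cdot\sigma-JS^2/2)$, with $u\in\mathbb R^n$ and $J\ge0$. Then $\operatorname{Cov}_\lambda(\sigma)\preceq2I$. Moreover, every law $\lambda'$ satisfies $\|\mathbb E_{\lambda'}\sigma-\mathbb E_\lambda\sigma\|^2\le4\,\mathrm{KL}(\lambda'\|\lambda)$.*

*Proof.* Convolution preserves log-concavity of sequences, so a sum of independent biased signs has a log-concave mass function.

Summing out the other coordinates, the pair $(\sigma_i,\sigma_j)$ has weight $e^{u_i\sigma_i+u_j\sigma_j}F(\sigma_i+\sigma_j)$, where $F$ is log-concave on $2\mathbb Z$. Thus $F(2)F(-2)\le F(0)^2$, which means that $\operatorname{Cov}(\sigma_i,\sigma_j)\le0$.

The odds of $\sigma_i=1$ given $S=x$ are $e^{2u_i}F_i(x-1)/F_i(x+1)$, where $F_i$ is the mass function of $S-\sigma_i$ when $J=0$. By log-concavity these odds are non-decreasing in $x$. Hence $\operatorname{Cov}(\sigma_i,S)\ge0$.

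Together these give $\sum_{j\ne i}|\operatorname{Cov}(\sigma_i,\sigma_j)|\le\operatorname{Var}\sigma_i\le1$, which proves the first claim. As it holds for every $u$, we have $\log\mathbb E_\lambda e^{x\cdot(\sigma-\mathbb E\sigma)}\le\|x\|^2$ for all $x$. Change of measure gives the second claim. ∎

**Lemma B.2.** *If $s\le r$ and $\max_i|\theta_i|\le\vartheta$, then*
$$\|\mu^a-\tanh\theta\|\le C(1+|U|/\sqrt n),\qquad\|\mu^{a'}-\mu^a\|\le C,\tag{3}$$
$$\log\frac{Z^{a'}}{Z^a}\le\kappa\Big(\sum_if(\theta_i)-nt+C\vartheta(\sqrt n+|U|)\Big).\tag{4}$$

*Proof.* Let $\lambda$ be the product law proportional to $e^{\beta_ad\cdot\sigma}$. We have $\beta_ad_i=\theta_i(1+O(r^2))$ and $J_a\le1/n$. By (2) and Jensen's inequality, the relative entropy of the posterior with respect to $\lambda$ is at most
$$-\log\mathbb E_\lambda e^{-J_aS^2/2}\le\tfrac12J_a\mathbb E_\lambda S^2\le C(1+U^2/n).$$
Lemma B.1 gives the first bound in (3).

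Next, let dots denote derivatives in $\alpha$. Then $\dot\mu^\alpha=\operatorname{Cov}(\sigma,X)$, where $X=\dot\beta_\alpha\,d\cdot\sigma-\dot J_\alpha S^2/2$. We have $\dot\beta_\alpha\le Cs$ and $\dot J_\alpha\le Cas^2$. By Lemma B.1,
$$\|\operatorname{Cov}(\sigma,X)\|^2\le2\operatorname{Var}X,\qquad\operatorname{Var}(d\cdot\sigma)\le2\|d\|^2,\qquad\operatorname{Var}(S^2)\le4n^2\operatorname{Var}S\le8n^3.$$
Integrating over an interval of length $\kappa a$ gives $\|\mu^{a'}-\mu^a\|\le C\kappa(\|\theta\|+t\sqrt n)\le C$.

Finally, by Jensen's inequality, $\log(Z^{a'}/Z^a)$ is at most the mean, under the posterior for $a'$, of the difference between the two expressions (2). We have $\beta_{a'}-\beta_a=\kappa as(1+O(r^2))$ and $J_{a'}-J_a\ge2\kappa t/n$. Dropping the non-positive term containing $S^2$,
$$\log(Z^{a'}/Z^a)\le\kappa\big(\theta\cdot\mu^{a'}-nt+C\ell\big).$$
Now use $\theta\cdot\mu^{a'}\le\sum_if(\theta_i)+\vartheta\sqrt n\,\|\mu^{a'}-\tanh\theta\|$ and (3). ∎

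### B.2 The bias of the sampler

Let $t_k=a^2ns_k^2$, $h_k=t_{k+1}-t_k$ and $V_k=\sum_{j<k}h_j^2$.

**Lemma B.3.** *Under the reference chain, with probability at least $1-\exp(-n^{\varepsilon/2})$, every level $s_k\le r$ satisfies $\max_i|\theta_i|\le\vartheta$ and*
$$\log(Z^{a'}/Z^a)\le1-\tfrac12\sqrt n\,V_k .$$

*Proof.* Consider a step ending at a level $s'\le r$, and write $h=a^2n\Delta$ and $\mu=\mu^a$. By (1), given the current state, the $\xi_e$ are independent and bounded by $2r$. They have mean $\Delta g^A_e$ and variance $\Delta(1+O(r))$. Also $g^A_{ij}=a(\mu_i+\mu_j)+O(a^2r)$.

The increment of $\theta_i$ is $\delta_i=a\sum_j\xi_{ij}$. Its conditional mean is
$$b_i=h\big(\mu_i+\bar\mu+O(r)\big),\qquad\bar\mu=\tfrac1n\textstyle\sum_j\mu_j.$$
Its central moments of orders two, three and four are $h+O(hr)$, $O(hr)$ and $3h^2+O(hr)$. By Rosenthal's inequality, its fifth absolute moment is $O(h^{5/2}+hr)$.

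*Fluctuations.* The total drift of $\theta_i$ is at most $3a^2\ell=o(\vartheta)$. Reveal the pairs one at a time within each step. The martingale part of $\theta_i$ then has increments $O(ar)$ and variation $O(a^2\ell)$. By Freedman's inequality, $|\theta_i|\le\vartheta$ throughout, except with probability $2e^{-cn^\varepsilon/\ell}$.

Let $\varphi$ be $f$ or $\tanh$. Its derivatives of orders one to five are bounded. The sum $\sum_i\varphi(\theta_i+\delta_i)$ is $Ca$-Lipschitz in each $\xi_e$, and $\xi_e$ takes two values. So revealing $\xi_e$ changes the conditional mean of this sum by $c_e(\xi_e-\mathbb E\xi_e)$, with $c_e$ predictable and $|c_e|\le Ca$. The martingale part of $\sum_i\varphi(\theta_i)$ therefore has increments $O(ar)$ and variation $O(a^2n\ell)$. It stays within $\pm\vartheta\sqrt n$, except with probability $2e^{-cn^\varepsilon/\ell}$.

We work on the intersection of these events, which has the required probability.

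*Drift.* Since $b_i=O(h)$, Taylor's formula gives
$$\mathbb E\varphi(\theta_i+\delta_i)-\varphi(\theta_i)=\varphi'b_i+\tfrac12\varphi''h+\tfrac18\varphi^{(4)}h^2+O\big(h|b_i|+h^{5/2}+hr\big),$$
with the derivatives evaluated at $\theta_i$. Put $\zeta_i=\mu_i+\bar\mu-\tanh\theta_i$. As $|\theta_i|\le\vartheta$ and $\sqrt h\le\vartheta$, the right-hand side equals
$$h\big(\varphi'\tanh+\tfrac12\varphi''\big)(\theta_i)+\tfrac18\varphi^{(4)}(0)h^2+O\big(\vartheta h^2+h|\zeta_i|+hr\big).\tag{5}$$
By (3), $\sum_i|\zeta_i|\le C(\sqrt n+|U|)$.

For $\varphi=\tanh$, both $\varphi'\tanh+\frac12\varphi''$ and $\varphi^{(4)}(0)$ vanish. Sum (5) over nodes and steps, using $\sum_jh_j\le a^2\ell$. With $U^*=\max_{j\le k}|U_j|$, we obtain
$$U^*\le C\vartheta(nV_k+\sqrt n)+Ca^2\ell\,U^*.$$
Hence $U^*\le C\vartheta(nV_k+\sqrt n)$.

For $\varphi=f$, we have $f'\tanh+\frac12f''\equiv1$ and $f^{(4)}(0)=-8$. Summing (5) again gives, at level $s_k$,
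$$\sum_if(\theta_i)-nt_k\le-nV_k+C\vartheta(nV_k+\sqrt n).$$
Substituting both estimates into (4) proves the lemma. ∎

### B.3 The community factor

Let $\|y\|_\square=\max_{I,I'\subseteq[n]}|\sum_{i\in I,j\in I'}y_{ij}|$. Bounded differences and a union bound give
$$P_0(\|y\|_\square>x)\le2\cdot4^n e^{-x^2/(4n^2)}.\tag{6}$$
Let $\mathcal C$ be the event that $\|y^k\|_\square\le4n^{3/2}$ at all levels $s_k\le r$. By (6) and Lemma 4.2(2), under the reference chain $\mathcal C$ fails with probability at most $e^{-n/2}$.

Call a vector $F$ indexed by pairs *simple* if its entries are bounded by a constant and depend only on a labelling of the nodes by a bounded number of labels. For such $F$ we have $|F\cdot y|\le C\|y\|_\square$.

Suppose that $s\le r$ and $\|y\|_\square\le4n^{3/2}$. Since $\log(1+xy_e)=xy_e-x^2/2+x^3y_e/3+O(x^4)$, any simple $F$ and $F'$ satisfy
$$\log L_s(F+F')=\log L_s(F)+\log L_s(F')-s^2F\cdot F'+O(\ell^2).\tag{7}$$
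Indeed, the cubic terms contribute $O(s^3n^{3/2})$ and the remainders contribute $O(s^4n^2)$.

Let $F^\tau_{ij}=\frac12\tau_i\tau_j$, and let $\tau'$ be an independent copy of $\tau$. By the bound for sampling without replacement, there is $c_0>0$ with $\mathbb E\,e^{2c_0(\tau\cdot\tau')^2/n}\le C$. Define
$$\Lambda=\mathbb E_\tau L_s(F^\tau),\qquad\Lambda_2=\mathbb E_{\tau,\tau'}\Big[L_s(F^\tau+F^{\tau'})\,e^{2c_0(\tau\cdot\tau')^2/n}\Big].$$

**Lemma B.4.** *Under the reference chain, at every level $s_k\le r$ we have $\mathbb E[(\Lambda+\Lambda_2)1_{\mathcal C}]\le e^{C\ell^2}$.*

*Proof.* Fix $F=F^\tau$ or $F=F^\tau+F^{\tau'}$. Its row sums are $O(1)$, so $F\cdot M=O(n)$ for every $M$ in model $A$. In one step,
$$\mathbb E[L_{s'}(F;y')\mid y]=\prod_e(1+sF_ey_e+\Delta F_eg^A_e)\le L_s(F;y)\exp\Big(\Delta\sum_e\frac{F_eg^A_e}{1+sF_ey_e}\Big).$$
The last sum equals
$$\Big\langle F\cdot M-s\sum_ey_eF_eM_e(F_e+M_e)\Big\rangle+O(s^2n^2),$$
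which is $O(n\ell)$ when $\|y\|_\square\le4n^{3/2}$. Iterate this with the indicator that the bound on $\|y\|_\square$ has held so far. Since $\sum\Delta\le\ell/n$, we get $\mathbb E[L_{s_k}(F;y^k)1_{\mathcal C}]\le e^{C\ell^2}$. Average over $\tau$ and $\tau'$. ∎

Let $\pi$ be the posterior probability of $B$ under $Q$. The score of $Q$ is $g=g^A+\pi(g^B-g^A)$. Call a state *good* if
$$\|g-g^A\|^2\le n\ell^3.$$
Every state with $\pi\le1/n$ is good.

**Lemma B.5.** *Under the reference chain, all early states are good with probability $1-o(1)$. All middle states are good with probability at least $1-\exp(-n^{\varepsilon/3})$.*

*Proof.* Work on $\mathcal C$ and on the event of Lemma B.3. Apply (7) to $F_{ij}=a'(\sigma_i+\sigma_j)$ and $F'=F^\tau$, whose inner product is $O(n)$. Uniformly in $\sigma$ and $\tau$, the likelihood in model $B$ is
$$L_s(F)\,L_s(F^\tau)\,e^{O(\ell^2)}.\tag{8}$$
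As $w\ge1/n$, it follows that
$$\pi\le n\,\frac{Z^{a'}}{Z^a}\,\Lambda\,e^{C\ell^2}\le\Lambda\exp\big(C\ell^2-\tfrac12\sqrt n\,V_k\big).\tag{9}$$

*Middle levels.* Here $t_k\ge n^{-3\varepsilon}$. By Cauchy–Schwarz,
$$\sqrt n\,V_k\ge\sqrt n\,t_k^2/T\ge n^\varepsilon.$$
By Lemma B.4 and Markov's inequality, $\Lambda\le e^{n^\varepsilon/4}$ at all these levels, except with probability $Te^{C\ell^2-n^\varepsilon/4}$. Then (9) gives $\pi\le1/n$.

*Early levels.* By Lemma B.4, with probability $1-o(1)$ we have $\Lambda_2\le e^{C\ell^2}$ at all of them. Consider a state with $\pi>1/n$. By (9), $\Lambda\ge e^{-C\ell^2}$. Take $\tau$ and $\tau'$ independently from the posterior in model $B$. By (8), (7) and $s^2\le c_0/n$,
$$\big\langle e^{c_0(\tau\cdot\tau')^2/n}\big\rangle\le e^{C\ell^2}\Lambda_2/\Lambda^2\le e^{C\ell^2}.$$
Jensen's inequality gives $\sum_{i<j}\langle\tau_i\tau_j\rangle^2\le\langle(\tau\cdot\tau')^2\rangle\le Cn\ell^2$.

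By (8), the posterior of $\sigma$ in model $B$ has density $e^{O(\ell^2)}$ with respect to its posterior in the degree model with amplitude $a'$. By Lemma B.1 and (3), its mean $\mu^B$ satisfies $\|\mu^B-\mu^a\|^2\le C\ell^2$.

Finally, each entry of a score is $\langle M_e\rangle+O(r)$. Therefore
$$\|g^B-g^A\|^2\le C\Big(Nr^2+N\kappa^2+n\|\mu^B-\mu^a\|^2+\sum_{i<j}\langle\tau_i\tau_j\rangle^2\Big)\le Cn\ell^2,$$
and the state is good. ∎

### B.4 Applying the lemmas to prove the theorem

Let the *hybrid chain* use $g$ at good states and $g^A$ at all others. Its score always has squared norm at most $Ca^2N$. By Lemma 4.2(1), its relative entropy with respect to the reference chain, up to level $s$, is at most $Cns^2\ell^3$. We show that with probability $1-o(1)$ it visits only good states.

Up to the last early level, the relative entropy is $O(n^{-\varepsilon}\ell^3)$. Pinsker's inequality and Lemma B.5 handle the early states.

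Up to the last middle level, it is $O(\ell^4)$. By change of measure and Lemma B.5, the probability that some middle state is not good is $O(\ell^4n^{-\varepsilon/3})$.

Now let $s$ be a late level, and let $c_1$ be a small constant. Since $ns^2>\ell$ and $a\to0$, inequality (6) and Lemma 4.2(2) show that $\|y\|_\square\le c_1sn^2$, except with probability $e^{-n}$. In model $B$ we have $\frac14\le|M_e|\le\frac34$, so for every labelling
$$\log L_s\le Cs\|y\|_\square-cs^2n^2.$$
In model $A$ we have $\log L_s\ge-Cs\|y\|_\square-Ca^2s^2n^2$. For small enough $c_1$, these give $\pi\le ne^{-cs^2n^2}\le1/n$. A union bound covers the at most $T\le n$ late levels.

The hybrid chain and the exact sampler for $Q$ can be coupled to agree until they reach a state that is not good. Their outputs therefore agree with probability $1-o(1)$. By Lemma 4.2(1), the output of the hybrid chain has relative entropy at most $Ca^2N$ with respect to $P_0$. By Marton's inequality it is within $CaN=o(n^2)$ expected edits of a sample from $P_0$. This proves Theorem 5.1. ∎

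## C Proof for fixed targets

Let $Z^+_s$ be the density of $Q^+$ at level $s$, so that $Z_s=w+(1-w)Z_s^+\ge w$. In this appendix $\pi\le Z_s^+/w$ is the posterior probability of $Q^+$. Put $\eta=ns^2$, $u=\min(\eta,1)$ and $D=nu^2$.

### C.1 A degree test

**Lemma C.1.** *For each $s\in(0,1]$ there is a set $E$ of graphs with*
$$P_0(E)+\mathbb E_{P_0}[Z_s^+1_{E^c}]\le Ce^{-cD}.$$

*Proof.* We may assume that $D$ exceeds a large constant. Split the nodes into sets $I$ and $I'$ of sizes $\lfloor n/2\rfloor$ and $m=\lceil n/2\rceil$. Let $\lambda=\lambda_0\sqrt u/(sn)$ for a small constant $\lambda_0$, so that $n\lambda^2\le\lambda_0^2$. For $i\in I$ put $X_i=\cos(\lambda\sum_{j\in I'}y_{ij})$.

Consider data from $Q^+$ at level $s$. Condition on the component and on the labels $x_j$ for $j\in I'$. The $X_i$ are then i.i.d. An entry with mean $sM_e$ has characteristic function $\exp(\mathrm i\lambda sM_e-\lambda^2/2+O(\lambda^2s+\lambda^3))$, and $n(\lambda^2s+\lambda^3)=O(n^{-1/2})$. Hence
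$$\mathbb EX_i=e^{-m\lambda^2/2}\,\mathbb E_x\cos\big(\lambda sm\,\hat d(x)\big)+O(n^{-1/2}),\qquad\hat d(x)=\frac1m\sum_{j\in I'}M(x,x_j),$$
where $x$ is a random label. Under $P_0$ the same formula holds with $\hat d=0$.

By irregularity and bounded differences, $\mathbb E_x\hat d(x)^2\ge c$ except with probability $Ce^{-cn}$. The argument of the cosine is $\lambda_0\sqrt u\,(m/n)\hat d(x)$, which is at most $1$ in absolute value. So $\mathbb EX_i$ is smaller than its value under $P_0$ by at least $cu-O(n^{-1/2})\ge c'u$.

Let $E$ be the event that the average of the $X_i$ falls at least $c'u/2$ below its mean under $P_0$. Bounded differences controls both error probabilities. ∎

### C.2 Proving the bounded gain theorem

Let $\mathcal K=\mathrm{KL}(P\|P_0)$. Lemma C.1 gives $\mathbb E_{P_0}\pi\le Ce^{-cD}$. As $\pi\in[0,1]$, convexity gives $\mathbb E_{P_0}e^{cD\pi}\le1+e^{cD}\mathbb E_{P_0}\pi\le C$. By change of measure,
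$$\mathbb E_P\pi\le C(\mathcal K+1)/D.\tag{10}$$

**Case $\eta\ge1$.** Let $\Gamma(y)$ be the maximum, over labellings in $[q]^n$, of the squared norm of the projection of $y$ onto the block-constant vectors. For one labelling, this squared norm is a sum of at most $q^2$ squares of independent sub-Gaussian variables under $P_0$. So $\mathbb E_{P_0}e^{c\Gamma}\le Cq^n$. By change of measure, there is $C_1$ with
$$\mathbb E_P(\Gamma-C_1n)_+\le C(\mathcal K+1).$$

We have $y_e^2\ge c$, and $\log(1+x)\le x-cx^2$ on the relevant range. Therefore
$$\log L_s\le s\sqrt\Gamma\,\|M\|-cs^2\|M\|^2\le C\Gamma-\tfrac c2s^2\|M\|^2.$$
The relative entropy of the posterior with respect to the prior is non-negative, so $\lang\log L_s\rangle\ge\log Z_s\ge\log w$. Hence $s^2\langle\|M\|^2\rangle\le C(\Gamma+1)$.

Since $M=0$ in the Erdős–Rényi component, Cauchy–Schwarz gives $\|g\|^2\le C\pi\langle\|M\|^2\rangle$. Thus
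$$s^2\|g\|^2\le Cn\pi+C(\Gamma-C_1n)_+.$$
Take expectations, and use (10) with $D=n$ together with $s^{-2}\le n$.

**Case $\eta<1$.** Let $M'$ be an independent copy of $M$, and put $R=M\cdot M'/N$. Then $\|\langle M\rangle\|^2=N\langle R\rangle$.

Under the prior, condition on the two components. Then $R$ has mean zero, because both have density $p$. It changes by $O(1/n)$ when one label changes. So $\mathbb Ee^{xR}\le e^{Cx^2/n}$.

Put $\bar\eta=\max(\eta,n^{-1/2})$ and $x=n\bar\eta\ge s^2N$. We have
$$\mathbb E_{P_0}[L_s(M)L_s(M')]=\prod_e(1+s^2M_eM'_e)\le e^{s^2NR},$$
and so, for some constant $C_2$,
$$\mathbb E_{P_0}\langle e^{xR}\rangle\le w^{-2}\,\mathbb Ee^{(x+s^2N)R}\le w^{-2}e^{C_2x\bar\eta}.$$
Jensen's inequality and change of measure give $\mathbb E_P\langle(R-C_2\bar\eta)_+\rangle\le(\mathcal K+C)/x$. Since $R=0$ when $M$ comes from the Erdős–Rényi component,
$$\mathbb E_P\langle R\rangle\le C_2\bar\eta\,\mathbb E_P\pi+\frac{\mathcal K+C}{n\bar\eta}\le C\Big(\frac{\mathcal K}{n\eta}+n^{-1/2}\Big).$$
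Here we used (10) if $\eta\ge n^{-1/2}$, and $\pi\le1$ otherwise. Finally, $\|g-\langle M\rangle\|^2\le Cs^2N\le Cn$. This proves Theorem 5.5. ∎

### C.3 Applying it to prove Theorem 5.4

At level $0$ the score is $\mathbb EM=0$, so $y^1\sim P_0$.

*Part 1.* Let $\mathcal K_k$ be the relative entropy of $(y^0,\dots,y^k)$ with respect to the null chain. It bounds the relative entropy of $y^k$ with respect to $P_0$. Put $x_k=\mathcal K_k/s_k^2$, so that $x_1=0$. Lemma 4.2(1) and Theorem 5.5 give
$$x_{k+1}\le x_k+C(x_k+n^{3/2}).$$
Thus $\mathcal K_T\le C^Tn^{3/2}$. For $T\le c\log n$ this is $o(n^2)$, and Marton's inequality gives collapse.

*Part 2.* Under the null chain, $Z^+_{s_k}(y^k)$ is a non-negative martingale, because $\mathbb E\xi_e=0$. Take $E$ from Lemma C.1 at level $s_1$. The maximal inequality, applied conditionally on $y^1$, gives
$$\mathbb P\big(\max_{k\ge1}Z^+_{s_k}(y^k)>n^{-2}\big)\le P_0(E)+n^2\,\mathbb E_{P_0}[Z^+_{s_1}1_{E^c}]\le Cn^2e^{-cD}.$$
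This tends to $0$, since the hypothesis makes $D$ at least a large multiple of $\log n$.

Consider the chain that uses the true score when $Z^+\le n^{-2}$ and the zero score otherwise. Its score has squared norm $O(Nn^{-4})$. By Lemma 4.2(1), it is within $o(1)$ of the null chain in total variation. With probability $1-o(1)$ it therefore has $Z^+\le n^{-2}$ for all $k\ge1$, and in that case it agrees with the exact sampler. ∎

## D Proof for masked noise

We prove Theorem 5.6. In the two-clique component, $y_{ij}=\sigma_i\sigma_j$ with $\sigma$ uniform. The sampler draws a uniform sign in the following two situations.

- The endpoints of the pair lie in different connected components of the graph of visible pairs. This follows by flipping $\sigma$ on one component.
- The visible graph contains a cycle whose signs multiply to $-1$. The posterior is then concentrated on $P_0$, and it remains so.

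Attach an independent uniform sign to each pair, and let the sampler use it in these situations. This couples the output with $P_0$.

Fix $\delta\in(0,\frac1{10})$. Put $u_0=(1+2\delta)/n$ and $u_1=(1+3\delta)/n$. We claim that with probability $1-o(1)$, the pairs with time at most $u_1$ contain a negative cycle.

Reserve a set of $\lfloor\delta n\rfloor$ nodes. With probability $1-o(1)$, two things hold [8]:

- At time $u_0$, the visible graph on the unreserved nodes has a component $H$ with at least $c_\delta n$ nodes, because $(1-\delta)(1+2\delta)>1$.
- At time $u_1$, at least half of the reserved nodes have no visible pair to another reserved node.

The schedule cuts $(u_0,u_1]$ into at most $T$ intervals $I$. Call a node as in the second item a *witness* if exactly two of its pairs have time at most $u_1$, both lead to $H$, and their times lie in the same interval. These events are conditionally independent. Each has probability at least
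$$\binom{|H|}2(1-u_1)^n\sum_I|I|^2\ge c'_\delta/T.$$
Since $T=o(n)$, the number of witnesses tends to infinity in probability.

Now condition on all the times. A witness is isolated when the step that reveals its two pairs begins, so both receive their attached signs. These signs are independent of the values of all pairs with time at most $u_0$. So each witness independently closes a negative cycle through a spanning tree of $H$ with probability $\frac12$. This proves the claim.

It follows that the output agrees with the attached signs, except on pairs inside components of the visible graph at time $u_1$. With probability $1-o(1)$, the largest component has at most $7\delta n$ nodes and all others have $O(\log n)$ nodes [8]. The number of exceptional pairs is thus at most $(25\delta^2+o(1))n^2$. As $\delta$ is arbitrary, the sampler collapses. ∎

## E Proof of the upper bound

We prove Proposition 5.2. Let $\mathcal H=O(n)$ be the entropy of $M$. In this appendix $y$ and $y'$ are the true data at consecutive levels $s<s'$, and $y_{-e}$ omits the pair $e$.

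By the chain rule, $\mathrm{KL}(Q\|\hat Q)$ is at most the sum, over the steps, of the expected divergence between the law of $y'$ given $y$ and the product of its marginals. For one step, this divergence is at most $\sum_eI(y'_e;y'_{-e}\mid y)$. Also, since the entries are independent given $M$,
$$\sum_eI(M;y_e\mid y_{-e})\le I(M;y)\le\mathcal H.\tag{11}$$

**Erdős–Rényi noise.** Let
$$m_e=\mathbb E[M_e\mid y_{-e}],\qquad m'_e=\mathbb E[M_e\mid y'_{-e}],\qquad v(s)=\sum_e\mathbb E(M_e-m_e)^2.$$
The law of $y'_e$ given $y$ has the form (1) with score $m_e/(1+sm_ey_e)$. Its law given $(y,y'_{-e})$ has the same form with $m'_e$ in place of $m_e$. As in Lemma 4.2, the step costs at most
$$C\Delta\sum_e\mathbb E(m'_e-m_e)^2=C\Delta\,(v(s)-v(s')).$$
Pinsker's inequality and (11) give $s^2v(s)\le C\mathcal H$. In this case put $z=s^2$.

**Masked noise.** Let $x_e$ be the clean entry and $v(s)=\sum_eI(M;x_e\mid y_{-e})$. A pair contributes only if it becomes visible during the step. So the step costs at most $(s'-s)(v(s)-v(s'))$. By (11), $s\,v(s)\le\mathcal H$. In this case put $z=s$.

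**The schedule.** In both cases, take $z_k=n^{-4(T-k)/(T-1)}$ for $k\ge1$. Then $z_{k+1}=(1+\delta)z_k$ with $\delta\le C\log n/T$. The first step costs $O(n^{-2})$. Writing $v_k=v(s_k)$ and summing by parts, the remaining steps cost at most
$$C\delta\sum_{k=1}^{T-1}z_k(v_k-v_{k+1})\le C\delta\Big(z_1v_1+\delta\sum_{k=2}^{T-1}z_kv_k\Big)\le C\delta(1+\delta T)\mathcal H\le\frac{Cn\log^2n}{T}.$$
This completes the proof. ∎
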